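# The Threshold for Exact Rounding of a Semidefinite Programming Relaxation for Graph Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

To choose $k$ of the $n$ nodes of a graph, Han, Ye and Zhang shrink a solution of a semidefinite programming (SDP) relaxation toward a fixed matrix, round it, and then repair the size. We ask how much shrinking makes lossless rounding possible. Let $\theta^*$ be the largest weight such that every feasible solution, mixed with this weight into the moment matrix of a uniform $k$-set, is the moment matrix of some random $k$-set. For $2\le k\le n/2$ we show that $\theta^*$ has order $k^2/(n^2\ln(2+k^2/n))$. It equals $8k(k-1)/(n(n-1)+8k(k-1))$ when $k\le c\sqrt n$, for an absolute constant $c>0$. It is asymptotic to $4k^2/(n^2\ln(k^2/n))$ when $k^2/n\to\infty$. The number $\theta^*$ is also the integrality ratio, measured from the average value, for Dense-Subgraph and Max-Vertex-Cover, and for Max-Cut and Max-Not-Cut when $k\ne n/2$. A randomized polynomial time algorithm attains this ratio within a constant factor for all $k$, and asymptotically when $k^2/n\to\infty$.

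**Key words.** Graph partition, semidefinite programming, integrality ratio, Grothendieck inequality, fractional clique decomposition.

# 1 Introduction

Let $V$ be the set of $n$ nodes of a graph with non-negative edge weights. A maximization graph partition (MAX-GP) problem asks for a $k$-subset $S\subset V$ of largest value $w(S)$. The value counts the edges inside $S$ in *Dense-$k$-Subgraph (DSP)*, the edges between $S$ and $V\setminus S$ in *Max-Cut (MC)*, all the other edges in *Max-Not-Cut (MNC)*, and the edges touching $S$ in *Max-Vertex-Cover (MVC)*.

Han, Ye and Zhang [8] handle the four problems with one SDP relaxation. They replace its solution $X$ by $\theta X+(1-\theta)P$, where $P$ is the moment matrix of independent choices with probability $k/n$. They take the signs of a Gaussian vector with this covariance, and then add or remove nodes. Taking signs distorts the moments, and repairing the size costs value. It is natural to ask when both losses can be avoided: *for which $\theta$ is the mixed matrix itself the moment matrix of a random set of exactly $k$ nodes?* For this we must replace $P$ by the moment matrix of a uniform $k$-set, which changes its entries by $O(1/n)$. We call the largest $\theta$ that works for every feasible $X$ the *threshold* $\theta^*(n,k)$.

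Later work on MAX-GP has mainly improved the ratio of $w(S)$ to the optimum $w^*$. Raghavendra and Tan [15] reached about $0.858$ for MC with the Lasserre hierarchy, and Austrin, Benabbas and Georgiou [2] reached $0.8776$ for $k=n/2$. Austrin and Stanković [3] proved Unique Games hardness of about $0.858$. Such ratios say nothing when $w^*$ is close to the average $\bar w$ over all $k$-sets. The threshold governs that case, since it is the integrality ratio for the gain $w(S)-\bar w$. This way of measuring follows Håstad and Venkatesh [9]. Chen and Zhou [5] studied the gain under a size constraint from the viewpoint of fixed-parameter algorithms.

Without a size constraint, the reciprocal of the threshold is the Grothendieck constant of the complete graph; see Laurent and Varvitsiotis [11]. It is $O(\log n)$ by Nemirovski, Roos and Terlaky [14], Megretski [12] and Charikar and Wirth [4], and $\Omega(\log n)$ by Alon, Makarychev, Makarychev and Naor [1]. Leading constants for complete graphs are treated in the recent preprint [18]. We claim no novelty for the unconstrained constant.

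The contribution of this paper is to determine how the threshold depends on $k$. We know of no earlier result on this dependence. For $2\le k\le n/2$, the answer is controlled by $\lambda=k^2/n$, the expected overlap of two random $k$-sets.

| Range | $\theta^*(n,k)$ | Result |
|---|---|---|
| $\lambda$ below a small absolute constant | $\dfrac{8k(k-1)}{n(n-1)+8k(k-1)}$ | Theorem 3 |
| $\lambda\to\infty$ | $\dfrac{4k^2/n^2}{\ln\lambda+O(\ln\ln\lambda)}$ | Theorem 2 |
| all $\lambda$ | $\Theta\!\left(\dfrac{k^2/n^2}{\ln(2+\lambda)}\right)$ | Corollary 1 |

Thus the logarithm of the unconstrained problem is not $\ln n$ or $\ln k$ here. It is $\ln(k^2/n)$, and it disappears at $k\approx\sqrt n$. Below that point, the threshold is set by the requirement that pairs of nodes have non-negative probability. This part of the result is a fractional clique decomposition theorem. Related theorems are known for nearly complete graphs (Montgomery [13]) and for point processes of low density (Kuna, Lebowitz and Speer [10]).

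Section 2 defines the threshold and gives the algorithm, and Section 3 analyzes it. Sections 4 and 5 treat large and small $k$.

# 2 SDP Relaxation and Rounding Method

Let $2\le k\le n-2$. Put $\sigma=k/n$, $\lambda=k^2/n$ and $q=k(k-1)/(n(n-1))$. Constants written $c,C,C_1,C_2$ or hidden in $O(\cdot)$ are absolute.

The relaxation (SDP-GP) of [8] has the feasible set $\mathcal F$ of positive semidefinite matrices $X$ on $\{0\}\cup V$ with

$$X_{ii}=1,\qquad \sum_{i\in V}X_{0i}=2k-n,\qquad \sum_{i,j\in V}X_{ij}=(2k-n)^2 .$$

A $k$-set $S$ gives the matrix $xx^T\in\mathcal F$, where $x_i=1$ on $\{0\}\cup S$ and $x_i=-1$ elsewhere. Let $\mathcal P$ be the convex hull of these matrices and $\bar P$ their average. Define

$$\theta^*(n,k)=\max\{\theta\in[0,1]:\ \theta X+(1-\theta)\bar P\in\mathcal P\ \text{ for all }X\in\mathcal F\}.$$

Write $X_{ij}=v_i\cdot v_j$. The two sum constraints say that $\sum_{i\in V}v_i=(2k-n)v_0$. Put $y_i=(v_0+v_i)/2=p_iv_0+u_i/2$, with $u_i\perp v_0$. Then

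$$|y_i|^2=p_i\in[0,1],\quad \sum_ip_i=k,\quad |u_i|^2=4p_i(1-p_i),\quad \sum_{j\ne i}y_i\cdot y_j=(k-1)p_i. \tag{1}$$

So the numbers $y_i\cdot y_j$, $i\neq j$, determine $X$ affinely. Hence $\theta X+(1-\theta)\bar P\in\mathcal P$ if and only if some random $k$-set has

$$\Pr(i,j\in S)=\theta\,y_i\cdot y_j+(1-\theta)q\qquad(i\ne j). \tag{2}$$

The optimal value of the relaxation is $w^{SDP}=\max_{\mathcal F}\sum_{i<j}w_{ij}t_{ij}$, with the following edge terms.

| Problem | $t_{ij}$ | $\sum_{j\ne i}t_{ij}$ |
|---|---|---|
| DSP | $y_i\cdot y_j$ | $(k-1)p_i$ |
| MVC | $p_i+p_j-y_i\cdot y_j$ | $k+(n-k-1)p_i$ |
| MC | $p_i+p_j-2y_i\cdot y_j$ | $k+(n-2k)p_i$ |
| MNC | $1-p_i-p_j+2y_i\cdot y_j$ | $n-1-k-(n-2k)p_i$ |

**Proposition 1** *For DSP and MVC, and for MC and MNC when $k\ne n/2$,*

$$\theta^*(n,k)=\inf\frac{w^*-\bar w}{w^{SDP}-\bar w},$$

*where the infimum is over non-negative weights with $w^{SDP}>\bar w$. For MC and MNC with $k=n/2$, the infimum is at least $\theta^*$.*

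**Proof.** By separation, $\theta\le\theta^*$ if and only if $\theta\max_{\mathcal F}\psi\le\max_{\mathcal P}\psi$ for every affine $\psi$ with $\psi(\bar P)=0$. In the stated cases, the last column shows that the $t_{ij}$ determine $p$, and hence $X$, affinely. So every such $\psi$ is $\sum w_{ij}t_{ij}-\bar w$ for some real weights. Since $\sum t_{ij}$ is constant on $\mathcal F$, we may add a constant to all weights and make them non-negative. ■

Replacing $v_0$ by $-v_0$ shows that $\theta^*(n,k)=\theta^*(n,n-k)$. From now on, $2\le k\le n/2$.

For a symmetric matrix $A$ with zero diagonal, and numbers or vectors $z_i$, write $A[z]=\sum_{i\ne j}A_{ij}\,z_i\cdot z_j$. Call $A$ *harmonic* if its row sums vanish (see [6]). Then $A[z]$ is unchanged by translating all the $z_i$. Every symmetric matrix with zero diagonal has entries $A_{ij}+a_i+a_j$ off the diagonal, for a unique harmonic $A$, its *harmonic part*. This decomposition is orthogonal.

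By (1), every objective can therefore be written as

$$f(S):=w(S)-\bar w=b\cdot 1_S+A[1_S],\qquad \sum_ib_i=0,\quad A\text{ harmonic}. \tag{3}$$

Its relaxation is $b\cdot p+A[y]=b\cdot p+A[p]+\frac14A[u]$.

The algorithm uses two subroutines.

- **PAIR$(r,h)$**, where $1\le r\le n/2$, $\sum_ih_i=0$ and $|h_i-h_j|\le1$. Draw $r$ disjoint pairs of nodes uniformly. Independently from each pair $\{i,j\}$, keep $i$ with probability $(1+h_i-h_j)/2$, and $j$ otherwise.
- **TRUNC$(Z)$**, where a set $R$ and a number $N\ge0$ are given. Put
$$\ell=\ln(N+e),\qquad T^2=\ell+4\ln(10\ell),\qquad \eta=1/(10\ell).$$
Let $\mathcal X$ be the set of positive semidefinite matrices on $R$ with diagonal at most $1$ and trace at most $N+e$. For $Z\in\mathcal X$, draw $G\sim\mathcal N(0,Z)$. If more than $\sqrt{N+e}$ coordinates have $|G_i|>T$, return $0$. Otherwise return $G/T$ with each coordinate clipped to $[-1,1]$.

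**Algorithm GAIN-GP**

**1. SDP Solving.** Solve (SDP-GP), obtaining $p$ and $u$.

Run Steps 2–5 $O(n^5)$ times and return the best of the sets $S_\pm,S_0,\dots,S_3$ found.

**2. Pairing.** Let $S_\pm=\mathrm{PAIR}(k,\pm(p-\sigma\mathbf 1))$.

**3. Subsampling.** Draw a uniform $2k$-set $R$ and a uniform $k$-subset $S_0\subset R$. Let $B$ be the harmonic part of the restriction of $A$ to $R$, and let $N=\sum_{i\in R}|u_i|^2$.

**4. Rounding.** For $i\in R$, let $x^3_i$ be the coordinate of $u_i$ along $\sum_{j\in R}u_j$ (zero if this sum vanishes), and let $u_i'$ be the remaining component. Let $Z^1$ be the Gram matrix of the $u'_i$, and let $Z^2$ maximize $\langle B,Z\rangle$ over $\mathcal X$. Put $x^1=\mathrm{TRUNC}(Z^1)$ and $x^2=\mathrm{TRUNC}(Z^2)$.

**5. Size Adjusting.** For $j=1,2,3$, draw independent signs on $R$ with means $x^j$. Take a uniform $k$-subset of a largest sign class. Let $S_j$ be this subset or its complement in $R$, according to a fair coin. ■

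As usual, we disregard the arbitrarily small errors made in solving semidefinite programs and in sampling.

Clipping a Gaussian vector is the method of [4, 12, 14]. Random pairings and restrictions of $k$-sets are used in [5]. The deterioration factor in Step 5 is that of Srivastav and Wolf [17].

# 3 Analysis of the GAIN-GP Algorithm

The aim is to bound $w^{SDP}-\bar w$ by a non-negative combination of values of the candidate sets, with small total weight. The lemmas below hold for every $f$ of the form (3). We write $\bar f_R$ for the average of $f$ over the $k$-subsets of $R$, so that $\mathrm E\bar f_R=0$.

**Lemma 1** *The set $S=\mathrm{PAIR}(r,h)$ satisfies*

$$\Pr(i\in S)=\frac rn+\frac{r\,h_i}{n-1},\qquad \Pr(i,j\in S)=\frac{r(r-1)}{n(n-1)}\Big(1+\phi_i+\phi_j+\frac{n-1}{n-3}h_ih_j\Big),$$

*where $\phi_i=\frac n{n-2}h_i+\frac{(n-1)h_i^2-|h|^2/2}{(n-2)(n-3)}$. In particular, for $r=k$,*

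$$\mathrm Ef(S)=\frac k{n-1}\,b\cdot h+\frac{k(k-1)}{n(n-3)}A[h]. \tag{4}$$

**Proof.** Node $i$ lies in a pair with probability $2r/n$, and the value of $h$ at its partner has mean $-h_i/(n-1)$. This gives the first formula.

Nodes $i$ and $j$ lie in different pairs with probability $4r(r-1)/(n(n-1))$. Their partners $i',j'$ then satisfy

$$\mathrm Eh_{i'}=\mathrm Eh_{j'}=-\frac{h_i+h_j}{n-2},\qquad \mathrm Eh_{i'}h_{j'}=\frac{(h_i+h_j)^2+h_i^2+h_j^2-|h|^2}{(n-2)(n-3)}.$$

Expanding $\frac14\mathrm E(1+h_i-h_{i'})(1+h_j-h_{j'})$ gives the second formula. Equation (4) follows because $A$ is harmonic. ■

**Lemma 2** *(i) For all vectors $z_i$, $i\in V$,*

$$\mathrm E_R\,B[z]=\frac{2k(2k-3)}{n(n-3)}A[z].$$

*(ii) Fix $R$ and $x\in[-1,1]^R$, and let Step 5 turn $x$ into $S$. Let $k+t$ be the size of the larger sign class, and put $\rho=\frac{(k+t)(k+t-1)}{k(k-1)}$. Then $1\le\rho\le1+5t/k\le6$ and*

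$$B[x]=4\,\mathrm E\big[\rho\,(f(S)-\bar f_R)\big].$$

**Proof.** (i) The harmonic matrices on $V$ form an irreducible representation of the symmetric group, the Specht module of shape $(n-2,2)$, of dimension $n(n-3)/2$ [16]. The map $A\mapsto B$ is the orthogonal projection onto the subspace of those supported on $R$, which has dimension $k(2k-3)$. Its average over $R$ is symmetric and commutes with the group, so it is a scalar. The trace gives the scalar.

(ii) Let $S'$ be a $k$-subset of $R$, with sign vector $s'$ on $R$. Since $\sum s_i'=0$, the difference $A[s']-B[s']$ does not depend on $S'$. Also $B[s']=4B[1_{S'}]$ has mean zero over $S'$. Substituting $1_{S'}=(1_R+s')/2$ in (3) now gives

$$\tfrac12\big(f(S')+f(R\setminus S')\big)=\bar f_R+B[1_{S'}].$$

Let $s$ be the signs drawn in Step 5, and $Q$ the larger class. Then $\mathrm EB[s]=B[x]$ and $B[s]=4B[1_Q]$. A uniform $k$-subset $S'\subset Q$ has $\mathrm EB[1_{S'}]=B[1_Q]/\rho$. This proves the identity. Finally, $\rho\le(1+t/k)(1+2t/k)$ and $t\le k$. ■

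**Lemma 3** *For $Z\in\mathcal X$ and $x=\mathrm{TRUNC}(Z)$,*

$$T^2\,\mathrm E[xx^T]=(1+\eta)Z+2\eta\,\mathrm{Diag}(Z)-Z'\qquad\text{with } Z'\in6\eta\,\mathcal X.$$

**Proof.** Put $\tau=e^{-T^2/2}=\eta^2/\sqrt{N+e}$. Let $\zeta$ be $G$ minus its clipping to $[-T,T]$. As $T^2\ge2$ and $Z_{ii}\le1$, Gaussian tail bounds give

$$\Pr(\zeta_i\ne0)\le e^{-T^2/(2Z_{ii})}\le\tau Z_{ii},\qquad \mathrm E\zeta_i^2\le\tau Z_{ii}.$$

Let $\mathcal E$ be the event that $\zeta$ has at most $\sqrt{N+e}$ nonzero coordinates. By Markov's inequality it fails with probability at most $\eta^2$. On $\mathcal E$, Cauchy–Schwarz gives $\zeta\zeta^T\preceq\sqrt{N+e}\,\mathrm{Diag}(\zeta_i^2)$. Hence $\mathrm E[1_{\mathcal E}\zeta\zeta^T]\preceq\eta^2\mathrm{Diag}(Z)$.

Since $Tx=1_{\mathcal E}(G-\zeta)$, we have

$$T^2xx^T\preceq(1+\eta)GG^T+(1+1/\eta)1_{\mathcal E}\zeta\zeta^T.$$

Taking expectations shows that $Z'\succeq0$. Moreover $Tx_i=G_i$ outside an event of probability at most $2\eta^2$. So Cauchy–Schwarz and $\mathrm EG_i^4=3Z_{ii}^2$ give $Z'_{ii}\le(3+\sqrt6)\eta Z_{ii}\le6\eta Z_{ii}$. ■

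The number $N$ has mean at most $8\lambda$, which is the source of $\ln\lambda$. The difficulty is that a large $N$ might coincide with a very negative $\bar f_R$. The next lemma controls this. Write $\omega(R)=\sum_{i\in R}\omega_i$.

**Lemma 4** *For $\omega\in[0,1]^V$ and $\nu=4\sigma\,\omega(V)$,*

$$\big|\mathrm E[\omega(R)\bar f_R]\big|\le36(\nu+1)\,\mathrm E\max\{f(S_0),0\}.$$

**Proof.** Partition $V$ at random into $2k$ blocks whose sizes differ by at most one. A uniform transversal of the blocks is then a uniform $2k$-set. Fix the partition, and let $\bar\omega_J$ be the mean of $\omega$ on block $J$. Each block has at least $n/(4k)$ nodes, so $\sum_J\bar\omega_J\le\nu$.

For $0\le\xi\le1$, choose one node independently from each block, taking $i\in J$ with probability $(1+\xi(\bar\omega_J-\omega_i))/|J|$. Let $F(\xi)$ be the expectation of $\bar f_R$, and write $\mathrm E_0$ for expectation at $\xi=0$. Since $\bar f_R$ has degree at most two in $1_R$, the polynomial $F$ has degree at most two.

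The density relative to $\xi=0$ is at most $e^{\xi\nu}$. So $|F|\le e\,\mathrm E_0|\bar f_R|$ on $[0,\xi_0]$, where $\xi_0=1/(\nu+1)$. Therefore

$$\xi_0|F'(0)|=|-3F(0)+4F(\xi_0/2)-F(\xi_0)|\le17\,\mathrm E_0|\bar f_R|.$$

Differentiating the density gives $\mathrm E_0[\omega(R)\bar f_R]=F(0)\sum_J\bar\omega_J-F'(0)$. This is at most $18(\nu+1)\mathrm E_0|\bar f_R|$ in absolute value. Average over the partition, and use $\mathrm E|\bar f_R|\le \mathrm E|f(S_0)|=2\,\mathrm E\max\{f(S_0),0\}$. ■

We can now bound the performance of the algorithm.

**Theorem 1** *Let $2\le k\le n/2$ and*

$$K=\frac{n^2}{4k^2}\Big(\ln(\lambda+e)+4\ln\ln(\lambda+e)+C\Big),$$

*where $C$ is a large absolute constant. Then $\theta^*(n,k)\ge1/K$. For each of the four problems, with probability at least $1-e^{-n}$, Algorithm GAIN-GP returns a $k$-set with $w(S)-\bar w\ge(w^{SDP}-\bar w)/K$.*

**Proof.** Let $\Delta=w^{SDP}-\bar w=b\cdot p+A[p]+\frac14A[u]$. By (4),

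$$b\cdot p+A[p]=\gamma_+\mathrm Ef(S_+)+\gamma_-\mathrm Ef(S_-),\qquad \gamma_\pm=\frac12\Big(\frac{n(n-3)}{k(k-1)}\pm\frac{n-1}k\Big)\ge0. \tag{5}$$

Now fix $R$, and put $\beta=\langle B,Z^2\rangle\ge0$. Lemma 3 gives, for $j=1,2$,

$$T^2\,\mathrm EB[x^j]\ge(1+\eta)\langle B,Z^j\rangle-6\eta\beta.$$

For $j=2$ this implies $\beta\le2T^2\mathrm EB[x^2]$. Insert this in the case $j=1$, and use $B[u]=\langle B,Z^1\rangle+B[x^3]$. We get

$$B[u]\le\sum_{j=1}^3c_j\,\mathrm EB[x^j],\qquad c_1=\frac{T^2}{1+\eta},\quad c_2=12\eta c_1,\quad c_3=1.$$

Let $\rho_j$ be the factor of Lemma 2(ii) for $x^j$, and put $\gamma_j=c_j\rho_j$. Since $\sum_Ru_i'=0$, Lemma 3 gives $\mathrm E(\sum_ix_i^1)^2\le2k$. The sum of the signs drawn from $x^1$ thus has second moment at most $4k$, and $\mathrm E\rho_1\le1+5/\sqrt k$. Also $N\le2k$, so $T^2/\sqrt k$ and $\eta T^2$ are bounded. Hence

$$\sum_{j=1}^3\mathrm E[\gamma_j\mid R]\le L(N):=\ln(N+e)+4\ln\ln(N+e)+C_1 .$$

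By concavity, $L(N)\le \Lambda_R:=L(\lambda)+5N/(\lambda+e)$. Choose $\gamma_0\ge0$, depending only on $R$, so that $\sum_{j=0}^3\mathrm E[\gamma_j\mid R]=\Lambda_R$. As $\mathrm E[f(S_0)\mid R]=\bar f_R$, Lemma 2(ii) yields

$$\tfrac14B[u]\le\sum_{j=0}^3\mathrm E[\gamma_jf(S_j)\mid R]-\Lambda_R\bar f_R .$$

Average over $R$. With $\omega_i=|u_i|^2$, we have $\omega(V)\le4k$ by (1). So $\mathrm E\Lambda_R\le L(\lambda)+40$, and Lemma 4 gives

$$|\mathrm E[\Lambda_R\bar f_R]|\le2880\,\mathrm E\max\{f(S_0),0\}.$$

We absorb this term by adding $2880$ to $\gamma_0$ whenever $f(S_0)>0$.

Multiply by $n(n-3)/(2k(2k-3))$, apply Lemma 2(i), and add (5). The result is

$$\Delta\le\sum_{j\in\{+,-,0,1,2,3\}}\mathrm E[\tilde\gamma_jf(S_j)], \tag{6}$$

with weights $0\le\tilde\gamma_j=O(n^3)$ satisfying

$$\sum_j\mathrm E\tilde\gamma_j\le\frac{n(n-3)}{2k(2k-3)}\big(L(\lambda)+2920\big)+\frac{n(n-3)}{k(k-1)}\le\Big(1-\frac1n\Big)K.$$

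The last step uses $2k/(2k-3)\le1+6/k$ and $L(\lambda)=O(k)$. Thus $\Delta\le K\max_Sf(S)$, and Proposition 1 gives $\theta^*\ge1/K$.

For the algorithm we use the repetition argument of Frieze and Jerrum [7]. Every $k$-set has $f\le\Delta$. If $\Delta=0$, then $f$ vanishes identically. Otherwise, let $\epsilon$ be the probability that one round finds a set with $f\ge\Delta/K$. By (6), $\Delta\le(1-1/n)\Delta+O(n^3)\epsilon\Delta$. So $1/\epsilon=O(n^4)$, and $O(n^5)$ rounds suffice. ■

# 4 The Threshold for Large $k$

We show that Theorem 1 has the right leading term. The solution we construct repeats each of a few vectors on a block of nodes, a device also used for the complete graph in [18]. A block cannot contain a negative number of selected nodes, and this limits the fluctuations of the block counts.

**Lemma 5** *Let $T$ be large, $d=\lceil T^4\rceil$, $\varepsilon=T^{-2}e^{-T^2/2}$ and $N=\lceil T^5/\varepsilon\rceil$. There are unit vectors $a_1,\dots,a_N\in\mathbb R^d$ with $|a_s\cdot a_t|\le1/3$ for $s\ne t$, such that every $g\in\mathbb R^d$ satisfies $|g\cdot a_s|\ge T|g|/\sqrt d$ for at least $\varepsilon N$ indices $s$.*

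**Proof.** Take the $a_s$ independent and uniform on the sphere. For a unit vector $g$, the variable $\sqrt d\,g\cdot a_s$ has density $c_d(1-t^2/d)^{(d-3)/2}$, where $c_d\to1/\sqrt{2\pi}$. On $[T+1/T,\,T+2/T]$ this is at least a constant times $e^{-T^2/2}$. So the variable exceeds $T+1/T$ with probability at least $2\varepsilon$.

By the Chernoff bound, fewer than $\varepsilon N$ indices do so with probability at most $e^{-T^5/4}$. A union bound over a $1/(T\sqrt d)$-net of the sphere, of size at most $(3T\sqrt d)^d=e^{O(T^4\ln T)}$, gives the property for all $g$. Finally, some inner product exceeds $1/3$ in absolute value with probability at most $N^2e^{-d/18}=o(1)$. ■

**Theorem 2** *If $k\le n/2$ and $\lambda=k^2/n$ exceeds a large absolute constant, then*

$$\ln\lambda-7\ln\ln\lambda-O(1)\ \le\ \frac{4k^2}{n^2\,\theta^*(n,k)}\ \le\ \ln\lambda+4\ln\ln\lambda+O(1).$$

*The same bounds hold when all triangle inequalities on $\{0\}\cup V$ are added to $\mathcal F$.*

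**Proof.** The right inequality is Theorem 1, and shrinking $\mathcal F$ preserves it.

For the left one, apply Lemma 5 with $T^2=\ln\lambda-7\ln\ln\lambda$. Then $N\le\lambda\le k$. Put $m=\lfloor k/N\rfloor$ and $\mu=\sigma m\ge\lambda/(2N)$. Take $v_0$ orthogonal to $\mathbb R^d$. Form disjoint blocks $J_s^+,J_s^-$ of $m$ nodes each, for $s\le N$, and give the nodes of $J_s^\pm$ the vector $\pm a_s$. Give $v_0$ to $k-Nm$ further nodes, and $-v_0$ to the remaining $n-k-Nm$.

The vectors sum to $(2k-n)v_0$, so their Gram matrix $X$ is feasible. Every entry of $X$ is $\pm1$ or has absolute value at most $1/3$. Hence $X$ satisfies the triangle inequalities.

Suppose a random $k$-set $S$ has moment matrix $\theta X+(1-\theta)\bar P$. For a uniform $k$-set, $\alpha\cdot1_S$ has variance at most $\sigma|\alpha|^2$. So for all $\alpha\in\mathbb R^V$,

$$0\le\mathrm E(\alpha\cdot1_S)^2-\theta\Big|\sum_i\alpha_iy_i\Big|^2\le\sigma^2\Big(\sum_i\alpha_i\Big)^2+\sigma|\alpha|^2. \tag{7}$$

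Let $D_s$ and $H_s$ be the difference and the sum of $|S\cap J_s^+|$ and $|S\cap J_s^-|$. Then $|D_s|\le H_s$. The vectors that correspond to $D_s$ and $H_s$ in (7) are $ma_s$ and $mv_0$.

Let $U$ be the matrix with rows $a_s$. It has rank $d$ by Lemma 5. Write $D=Ug+D'$ with $U^TD'=0$, and $H=\bar H\mathbf 1+H'$ with $H'\perp\mathbf 1$. By (7),

$$\theta m^2UU^T\preceq\mathrm E[DD^T]\preceq\theta m^2UU^T+2\mu I.$$

This gives the first two of the following bounds, and (7) applied to $H$ gives the other two:

$$\mathrm E|g|^2\ge\theta m^2d,\qquad \mathrm E|D'|^2\le2\mu N,\qquad \mathrm E|H'|^2\le2\mu N,\qquad \mathrm E\bar H^2\le\theta m^2+4\mu^2+2\mu/N.$$

For every outcome, at least $\varepsilon N$ indices satisfy

$$T|g|/\sqrt d\le|g\cdot a_s|\le|D_s|+|D_s'|\le\bar H+|H_s'|+|D_s'|.$$

Averaging over these indices gives $T|g|/\sqrt d\le\bar H+(|H'|+|D'|)/\sqrt{\varepsilon N}$. Take $L^2$ norms, divide by $2\mu$, and put $\vartheta=\theta/(4\sigma^2)$. We obtain

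$$T\sqrt\vartheta\le\sqrt{1+\vartheta+1/\lambda}+\sqrt{2/(\varepsilon\mu)}.$$

Now $\varepsilon\mu\ge\lambda e^{-T^2}/(4T^9)\ge T^5/4$. So $T^2\vartheta\le(1+\vartheta)(1+O(T^{-2}))$, which means $1/\vartheta\ge T^2-O(1)$. ■

# 5 The Threshold for Small $k$

There is a simple obstruction for every $k$. Note that

$$W_{ij}:=1+8\,y_i\cdot y_j=|v_0+v_i+v_j|^2\in[0,9].$$

Choose $v_0,v_1,v_2$ with sum zero. Since $|2k-n+1|\le n-2$ and $n\ge4$, we can choose the other $n-2$ unit vectors with sum $(2k-n+1)v_0$. This is a feasible solution with $y_1\cdot y_2=-1/8$. The probability in (2) must be non-negative, so

$$\theta^*(n,k)\le\frac{8q}{1+8q}\le8\sigma^2. \tag{8}$$

Together with Theorems 1 and 2, this gives the order of the threshold.

**Corollary 1** *Uniformly for $2\le k\le n/2$, we have $\theta^*(n,k)=\Theta\big(k^2/(n^2\ln(2+k^2/n))\big)$.* ■

We now prove that the first inequality in (8) is an equality when $\lambda$ is small. Call a weighting of the pairs of nodes *decomposable* if it is a non-negative combination of edge sets of $k$-cliques. For numbers or vectors $z_i$, define

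$$\|z\|_*^2=\max_i|z_i|^2+\sigma\sum_i|z_i|^2 .$$

**Lemma 6** *There is an absolute constant $C_2$ with the following property, for $2\le k\le n/2$. Let $a^t$ be families of numbers, $z^t$ families of vectors, and $\gamma,\alpha_t,\beta_t$ real numbers. The weighting*

$$\gamma+\sum_t\alpha_t(a_i^t+a_j^t)+\sum_t\beta_t\,z_i^t\cdot z_j^t$$

*is decomposable whenever its cost, $\sum_t|\alpha_t|\,\|a^t\|_*+\sum_t|\beta_t|\,\|z^t\|_*^2$, is at most $\gamma/C_2$.*

**Proof.** Let $\Gamma$ be symmetric with zero diagonal, and suppose $\Gamma[1_S]\ge0$ for all $k$-sets. Put $\Sigma=\Gamma[\mathbf 1]$. By Farkas' lemma, it suffices to prove

$$\Big|\sum_{i\ne j}\Gamma_{ij}(a_i+a_j)\Big|\le C_2\|a\|_*\Sigma,\qquad |\Gamma[z]|\le C_2\|z\|_*^2\,\Sigma. \tag{9}$$

Write

$$\Gamma_{ij}=\frac M{k(k-1)}-\frac{b_i+b_j}{2(k-1)}-A_{ij},$$

with $b,A$ as in (3). Then $\Gamma[1_S]=M-f(S)$. So $f\le M$ on $k$-sets, $M\ge0$, and $\Sigma=M/q\ge M/\sigma^2$.

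Fix a $2k$-set $R$, with its matrix $B$. By Lemma 2(ii), $B[s]\le24(M-\bar f_R)$ for every sign vector $s$ on $R$. For a unit vector $x\in\mathbb R^R$, consider the Riesz product

$$\psi(s)=\operatorname{Re}\prod_{i\in R}(1+\sqrt{-1}\,x_is_i).$$

It satisfies $|\psi|\le\sqrt e$, and $\mathrm E[\psi(s)B[s]]=-B[x]$ for uniform signs. Since $\mathrm EB[s]=0$,

$$|B[x]|\le\sqrt e\,\mathrm E|B[s]|\le2\sqrt e\max_sB[s]\le80(M-\bar f_R).$$

Hence $|B[z]|\le80(M-\bar f_R)\sum_{i\in R}|z_i|^2$. Normalize $\|z\|_*=1$ and average over $R$. Lemma 2(i), and Lemma 4 with $\omega_i=|z_i|^2$ and $\nu\le4$, give

$$\sigma^2|A[z]|=O(\|z\|_*^2M). \tag{10}$$

Next, let $\bar a$ be the mean of $a$, and apply (4) with $h=\pm(a-\bar a\mathbf 1)/(2\|a\|_*)$. Together with (10), this gives

$$\sigma|b\cdot a|=O(\|a\|_*M). \tag{11}$$

Finally, put $r_i=z_i\cdot\sum_{j\ne i}z_j$, so that $\|r\|_*\le n\|z\|_*^2$. We have

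$$\sum_{i\ne j}\Gamma_{ij}(a_i+a_j)=2\bar a\Sigma-\frac{n-2}{k-1}\,b\cdot a,\qquad \Gamma[z]=\frac{\Sigma\sum_ir_i}{n(n-1)}-\frac{b\cdot r}{k-1}-A[z].$$

So (9) follows from (10) and (11). ■

The weighting $W$ may vanish on some pairs, so Lemma 6 does not apply to it directly. We first cover exactly the pairs that contain a node with large $p_i$.

**Theorem 3** *There is an absolute constant $c>0$ such that, for $2\le k\le c\sqrt n$,*

$$\theta^*(n,k)=\frac{8k(k-1)}{n(n-1)+8k(k-1)}.$$

**Proof.** At $\theta=8q/(1+8q)$, the right side of (2) is $(1-\theta)qW_{ij}$, and its sum over all pairs is $\binom k2$. By (8), it therefore suffices to show that $W$ is decomposable for every $X\in\mathcal F$.

Fix $\delta>0$ with $32\sqrt{2\delta}\le1/2$ and $16\delta\le1/(4C_2)$. Take $c$ so that $\lambda/\delta$ is sufficiently small. Let $H=\{i:p_i>\delta\}$, $U=V\setminus H$ and $m=|U|$. Then $|H|\le k/\delta$ and $m\ge n/2\ge2k$. We apply Lemmas 1 and 6 on the ground set $U$, and take all norms there. In particular, $\|y\|_*^2\le\delta+2\lambda\le2\delta$.

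**Step 1.** *Pairs inside $H$.* For each pair $\{i,i'\}\subset H$, give weight $W_{ii'}\ge0$ to the union of this pair with a uniform $(k-2)$-subset of $U$. This covers the pairs inside $H$ exactly. A pair $\{i,j\}$ with $i\in H$, $j\in U$ receives a load

$$c_i=\frac{k-2}m\sum_{i'\in H\setminus\{i\}}W_{ii'}=O(\lambda/\delta).$$

Every pair inside $U$ receives the same load, of size $O(\lambda^2/\delta^2)$.

**Step 2.** *Pairs between $H$ and $U$.* Let $\bar y$ be the mean of the $y_j$ over $U$. For $i\in H$ and $j\in U$, put

$$r_i=1-c_i+8y_i\cdot\bar y\in[1/2,2],\qquad h_j^i=\frac{m-1}m\cdot\frac{8\,y_i\cdot(y_j-\bar y)}{r_i}.$$

Then $\sum_jh^i_j=0$ and $\|h^i\|_*\le32\|y\|_*\le1/2$. Give weight $r_im/(k-1)$ to the random set $\{i\}\cup\mathrm{PAIR}(k-1,h^i)$.

By Lemma 1, the pair $\{i,j\}$ receives $r_i(1+\frac m{m-1}h_j^i)=W_{ij}-c_i$. So these pairs are now covered exactly. A pair $\{j,l\}\subset U$ receives

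$$\sum_{i\in H}\tau_i\Big(1+\phi_j^i+\phi_l^i+\frac{m-1}{m-3}h_j^ih_l^i\Big),\qquad \tau_i=\frac{r_i(k-2)}{m-1}.$$

Here $\sum_i\tau_i=O(\lambda/\delta)$. Also $\|\phi^i\|_*=O(1)$, because $\phi^i-\frac m{m-2}h^i$ has entries $O(1/m)$.

**Step 3.** *Pairs inside $U$.* The weight left on $\{j,l\}\subset U$ is

$$\gamma+8\,y_j\cdot y_l-\sum_{i\in H}\tau_i\Big(\phi_j^i+\phi_l^i+\frac{m-1}{m-3}h_j^ih_l^i\Big),$$

where $\gamma=1-O(\lambda/\delta)\ge1/2$. Its cost is at most $16\delta+O(\lambda/\delta)\le1/(2C_2)$. By Lemma 6, it is decomposable into $k$-cliques of $U$. Adding the three steps decomposes $W$. ■

# 6 Final Remarks

When $k^2/n$ is bounded but not small, we have determined $\theta^*$ only up to a constant factor. The quantity $n^2\theta^*/(k(k-1))$ is close to $8$ for small $\lambda$ and to $4/\ln\lambda$ for large $\lambda$. We do not know where it first leaves the value $8$.

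The obstruction in (8) violates a triangle inequality. Adding the triangle inequalities leaves Theorem 2 unchanged, but the threshold of the strengthened relaxation for $k\ll\sqrt n$ remains open.

# References

[1] N. Alon, K. Makarychev, Y. Makarychev and A. Naor, "Quadratic forms on graphs," *Inventiones Mathematicae* 163 (2006) 499–522.

[2] P. Austrin, S. Benabbas and K. Georgiou, "Better balance by being biased: a 0.8776-approximation for Max Bisection," arXiv:1205.0458.

[3] P. Austrin and A. Stanković, "Global cardinality constraints make approximating some Max-2-CSPs harder," arXiv:1907.04165.

[4] M. Charikar and A. Wirth, "Maximizing quadratic programs: extending Grothendieck's inequality," in *45th FOCS* (2004) 54–60.

[5] X. Chen and Y. Zhou, "Parameterized algorithms for constraint satisfaction problems above average with global cardinality constraints," arXiv:1511.00648.

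[6] Y. Filmus and E. Mossel, "Harmonicity and invariance on slices of the Boolean cube," *Probability Theory and Related Fields* 175 (2019) 721–782.

[7] A. Frieze and M. Jerrum, "Improved approximation algorithms for max $k$-cut and max bisection," *Algorithmica* 18 (1997) 67–81.

[8] Q. Han, Y. Ye and J. Zhang, "An improved rounding method and semidefinite programming relaxation for graph partition," *Mathematical Programming* 92 (2002) 509–535.

[9] J. Håstad and S. Venkatesh, "On the advantage over a random assignment," *Random Structures & Algorithms* 25 (2004) 117–149.

[10] T. Kuna, J. L. Lebowitz and E. R. Speer, "Realizability of point processes," *Journal of Statistical Physics* 129 (2007) 417–439.

[11] M. Laurent and A. Varvitsiotis, "Computing the Grothendieck constant of some graph classes," arXiv:1106.2735.

[12] A. Megretski, "Relaxations of quadratic programs in operator theory and system analysis," *Operator Theory: Advances and Applications* 129 (2001) 365–392.

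[13] R. Montgomery, "Fractional clique decompositions of dense graphs," arXiv:1711.03382.

[14] A. Nemirovski, C. Roos and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming* 86 (1999) 463–473.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," arXiv:1110.1064.

[16] B. E. Sagan, *The Symmetric Group*, 2nd edition, Springer, 2001.

[17] A. Srivastav and K. Wolf, "Finding dense subgraphs with semidefinite programming," in *Approximation Algorithms for Combinatorial Optimization* (1998) 181–191.

[18] "Quantitative bounds for graph Grothendieck constants," arXiv:2612.07169 (2026).
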